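\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cova}{{\rm Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The Poisson spectrum is extremal under a discrete Bakry--\'Emery condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
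\maketitle

\begin{abstract}
We study birth and death chains on lower subsets of $\NN^d$ whose rates derive from two potentials, under a matrix curvature bound $\kappa>0$ of the kind known to give a spectral gap. We prove that the Dirichlet form dominates $\kappa$ times the degree operator of the orthogonal polynomials of the invariant law, with equality in the Poisson case. Hence every eigenvalue is at least the corresponding Poisson eigenvalue. For positive, strongly log-concave mass functions on $\NN^d$, we show that equality for one nonzero eigenvalue forces an independent Poisson coordinate. We also show that their parameters add under convolution, as Johnson conjectured for $d=1$. A scaling limit gives a sharp, dimension-free polynomial approximation inequality for strongly log-concave densities on $\RR^d$.
\end{abstract}

\section{Introduction and definitions}

Hillion, Johnson and Saumard \cite{HJS} showed that the Gaussian has the largest covariance among strongly log-concave densities on $\RR^d$ with a given parameter. They proved a Poisson counterpart on $\NN$, and pointed to the Bakry--\'Emery calculus as the link between the two. We work with a $d$-dimensional form of their discrete condition.

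We use multi-index notation, order $\ZZ^d$ coordinatewise, and write $D_if(x)=f(x+e_i)-f(x)$. A set $\Omega\subset\NN^d$ is a \emph{lower set} if $0\le y\le x\in\Omega$ implies $y\in\Omega$.

\begin{definition}\label{def:main}
Let $\Omega$ be a nonempty lower set, and let $U,W:\Omega\to(0,\infty)$ be extended by zero to $\ZZ^d$.
\begin{enumerate}
\item $U$ has backward curvature at least $\kappa^-\in\RR^d$ if, for all $x\in\Omega$ and $v\in\RR^d$,
\begin{equation}\label{eq:back}
Q_U^-(x,v):=\frac{\big(\sum_iv_iU(x-e_i)\big)^2}{U(x)}-\sum_{i,j}v_iv_jU(x-e_i-e_j)\ \ge\ \sum_i\kappa_i^-v_i^2U(x-e_i).
\end{equation}
\item $W$ has forward curvature at least $\kappa^+\in\RR^d$ if, for all $x\in\Omega$ and $v\in\RR^d$,
\begin{equation}\label{eq:forw}
Q_W^+(x,v):=\frac{\big(\sum_iv_iW(x+e_i)\big)^2}{W(x)}-\sum_{i,j}v_iv_jW(x+e_i+e_j)\ \ge\ \sum_i\kappa_i^+v_i^2W(x+e_i).
\end{equation}
\item When both hold, the pair $(U,W)$ has curvature at least $\kappa=\kappa^-+\kappa^+$.
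\end{enumerate}
\end{definition}

The entries of $\kappa^-$ or $\kappa^+$ may be negative; only their sums will need to be positive. To the pair $(U,W)$ we attach the chain that jumps from $x$ to $x+e_i$ at rate $W(x+e_i)/W(x)$, and to $x-e_i$ at rate $U(x-e_i)/U(x)$, as in \cite{Conforti}. It is reversible for $\mu=UW$, with Dirichlet form
\[
\cE(f)=\sum_i\sum_{x:\,x+e_i\in\Omega}U(x)W(x+e_i)\,(D_if(x))^2 .
\]
Let $\cL\ge0$ be the self-adjoint operator on $L^2(\mu)$ given by this form on its maximal domain. Let $0=\lambda_0\le\lambda_1\le\cdots$ be its min-max eigenvalues.

\begin{definition}\label{def:slc}
Let $\alpha\in(0,\infty)^d$. A probability mass function $V>0$ on $\NN^d$ belongs to $SLC(\alpha,d)$ if it has backward curvature at least $(1/\alpha_1,\dots,1/\alpha_d)$.
\end{definition}

For $d=1$ this is the class $SLC(\alpha)$ of \cite{HJS}, that is, the $c$-log-concavity of \cite{CDP,Johnson} with $c=1/\alpha$. To $V\in SLC(\alpha,d)$ we attach the pair $U(x)=V(x)\alpha^{-x}$, $W(x)=\alpha^x$. Then $\kappa^-=(1,\dots,1)$, $\kappa^+=0$ and $\cE(f)=\sum_i\alpha_i\EE_V(D_if)^2$. The product Poisson law with mean $\alpha$ satisfies \eqref{eq:back} with equality. Its eigenfunctions are the Charlier polynomials, with eigenvalues $|n|=n_1+\dots+n_d$, $n\in\NN^d$.

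Conditions of this type are designed to bound the first eigenvalue, through a discrete Bochner identity \cite{BCDP,CDP,Johnson}. Recent spectral gap results under related matrix conditions concern the hard-core model \cite{CCYZ} and multivariate ultra log-concave measures \cite{ChenWang}. A covariance bound is the case of linear test functions. On $\RR^d$ much more is known: E.~Milman \cite{Milman} deduced from Caffarelli's contraction theorem \cite{Caffarelli} that the Gaussian minimizes \emph{every} eigenvalue among strongly log-concave laws. We know of no such contraction on $\NN^d$ (see \cite{LRS} for a transport map onto ultra log-concave laws on $\NN$). Is the Poisson law nevertheless extremal for the whole spectrum?

We show that it is, by proving a stronger inequality. If all $\kappa_i$ equal $\kappa>0$, it reads
\begin{equation}\label{eq:intro}
\kappa\sum_{m\ge1}\ \inf_{\deg p<m}\|f-p\|_{L^2(\mu)}^2\ \le\ \cE(f).
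\end{equation}
The term $m=1$ alone gives the Poincar\'e inequality. For $f=\sum_mf_m$ expanded in orthogonal polynomials, the left side is $\kappa\sum_mm\|f_m\|^2$, so \eqref{eq:intro} is an identity for the Poisson law.

The closest earlier work that we know is the following. Klartag and Putterman \cite{KP} proved that the eigenvalues of a log-concave measure decrease under Gaussian convolution, and our smoothing argument is modelled on theirs. Kaufman and Oppenheim \cite{KO}, and Gotlib and Kaufman \cite{GK}, obtained level-by-level bounds of a similar shape for random walks on simplicial complexes with expanding links. For $d=1$, the eigenvalue bound can also be reached by iterating the intertwining relation of \cite{CJ}. The main new point is that the smoothing can be done on Hilbert norms rather than on measures. This lets both the birth and the death rates interact.

Section~\ref{sec:main} proves \eqref{eq:intro} and the eigenvalue comparison (Theorem~\ref{thm:main}). Section~\ref{sec:poisson} treats convolution and the equality case in $SLC(\alpha,d)$. Section~\ref{sec:cts} transfers \eqref{eq:intro} to $\RR^d$.

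\section{The discrete case via Poisson smoothing}\label{sec:main}

Given $\kappa\in(0,\infty)^d$ and $\Lambda>0$, let $\cP_\Lambda$ be the span, as functions on $\Omega$, of the monomials $x^n$ with $\kappa\cdot n<\Lambda$. The functions $\binom xn=\prod_i\binom{x_i}{n_i}$ vanish on $\Omega$ if $n\notin\Omega$, and form a triangular family for $n\in\Omega$. Hence
\begin{equation}\label{eq:basis}
\Big\{\tbinom xn:\ n\in\Omega,\ \kappa\cdot n<\Lambda\Big\}\quad\mbox{is a basis of }\cP_\Lambda .
\end{equation}
We write $\dist(f,\cP_\Lambda)^2=\inf_{p\in\cP_\Lambda}\sum_x\mu(x)(f(x)-p(x))^2$.

\begin{theorem}\label{thm:main}
Suppose that $(U,W)$ has curvature at least $\kappa\in(0,\infty)^d$ and that $\mu=UW$ is a probability measure on $\Omega$.
\begin{enumerate}
\item[(a)] For every $f:\Omega\to\RR$,
\begin{equation}\label{eq:main}
\int_0^\infty\dist(f,\cP_\Lambda)^2\,d\Lambda\ \le\ \cE(f).
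\end{equation}
\item[(b)] Let $\lambda_0^*\le\lambda_1^*\le\cdots$ list the numbers $\kappa\cdot n$, $n\in\Omega$, with multiplicity. Then $\lambda_k\ge\lambda_k^*$ for every $k$. In particular the spectrum of $\cL$ is discrete, and for $t>0$
\begin{equation}\label{eq:trace}
\sum_ke^{-t\lambda_k}\le\sum_{n\in\Omega}e^{-t\,\kappa\cdot n}\le\prod_{i=1}^d\frac1{1-e^{-t\kappa_i}} .
\end{equation}
\end{enumerate}
\end{theorem}

The proof takes place in the following finite-dimensional setting.

\begin{definition}
Fix $z\in\NN^d$. A \emph{system} is a family of Euclidean spaces $H_x$, for $x\in\ZZ^d$ with $x\le z$, together with commuting linear maps $D_i:H_x\to H_{x-e_i}$. We require $H_x=\{0\}$ unless $x\ge0$. The system has curvature at least $\kappa$ if, for all $x\le z$ and $h_i\in H_{x-e_i}$,
\begin{equation}\label{eq:bochner}
\Big\|\sum_iD_i^*h_i\Big\|^2\ \ge\ \sum_{i,j}\ip{D_jh_i}{D_ih_j}+\sum_i\kappa_i\|h_i\|^2 .
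\end{equation}
\end{definition}

Suppose that $\Omega\subset\{0\le y\le z\}$. For $n\in\NN^d$, let $H_{z-n}$ be the space of functions on $\Omega_n=\{y\in\NN^d:y+n\in\Omega\}$, with
\begin{equation}\label{eq:norms}
\|h\|^2=\sum_{y\in\Omega_n}U(y)W(y+n)h(y)^2 .
\end{equation}
With the difference operators $D_i$ this is a system. We have $H_z=L^2(\mu)$ and $\cE(f)=\sum_i\|D_if\|^2$. The next lemma is a Bochner identity in the manner of \cite{BCDP}.

\begin{lemma}\label{lem:bochner}
If $(U,W)$ has curvature at least $\kappa$, so does this system.
\end{lemma}

\begin{proof}
Let $h_i\in H_{z-n-e_i}$, extended by zero. Summation by parts gives, for $y\in\Omega_n$,
\[
\sum_iD_i^*h_i(y)=\sum_i\frac{U(y-e_i)}{U(y)}h_i(y-e_i)-\sum_i\frac{W(y+n+e_i)}{W(y+n)}h_i(y).
\]
On the other hand,
\[
\ip{D_jh_i}{D_ih_j}=\sum_yU(y)W(y+n+e_i+e_j)\big(h_i(y+e_j)-h_i(y)\big)\big(h_j(y+e_i)-h_j(y)\big).
\]
Expand $\|\sum_iD_i^*h_i\|^2$ and $\sum_{i,j}\ip{D_jh_i}{D_ih_j}$. In both, the mixed terms add up to
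\[
-2\sum_{i,j}\sum_yU(y-e_i)W(y+n+e_j)h_i(y-e_i)h_j(y).
\]
After shifting $y$ in the terms $h_i(y+e_j)h_j(y+e_i)$, we obtain
\begin{multline}\label{eq:identity}
\Big\|\sum_iD_i^*h_i\Big\|^2-\sum_{i,j}\ip{D_jh_i}{D_ih_j}\\
=\sum_{y\in\Omega_n}\Big[W(y+n)\,Q_U^-\big(y,(h_i(y-e_i))_i\big)+U(y)\,Q_W^+\big(y+n,(h_i(y))_i\big)\Big].
\end{multline}
By \eqref{eq:back} and \eqref{eq:forw}, this is at least $\sum_i(\kappa_i^-+\kappa_i^+)\|h_i\|^2$.
\end{proof}

The second lemma is a Pr\'ekopa theorem for systems. Its proof follows the idea of Brascamp and Lieb \cite{BL} of controlling a marginal by an $L^2$ estimate along the fibres.

\begin{lemma}\label{lem:prekopa}
Let $(H,D)$ be a system with curvature at least $\kappa\in(0,\infty)^d$. Let $G>0$ on $\NN^d$ have backward curvature at least $\kappa'\in(0,\infty)^d$. With the new norms
\[
\|u\|_G^2=\sum_{y\in\NN^d}G(y)\|D^yu\|^2,
\]
the system $(H,D)$ has curvature at least $\big(\kappa_i\kappa_i'/(\kappa_i+\kappa_i')\big)_i$.
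\end{lemma}

\begin{proof}
Let $T_x$ be the space of families $u=(u_y)_{y\in\NN^d}$ with $u_y\in H_{x-y}$, normed by $\|u\|^2=\sum_yG(y)\|u_y\|^2$. Define commuting maps $A_i,B_i:T_x\to T_{x-e_i}$ by
\[
(A_iu)_y=D_iu_y,\qquad(B_iu)_y=u_{y+e_i}.
\]
Their adjoints are $(A_i^*p)_y=D_i^*p_y$ and $(B_i^*q)_y=G(y-e_i)q_{y-e_i}/G(y)$. In particular $B_jA_i^*=A_i^*B_j$.

The system $(T,A)$ has curvature at least $\kappa$, by \eqref{eq:bochner} for each $y$. The system $(T,B)$ has curvature at least $\kappa'$. Indeed, for fixed $y$ the vectors $(q_i)_{y-e_i}$ all lie in $H_{x-y}$, and we apply \eqref{eq:back} to their coordinates in an orthonormal basis. Therefore, for $p_i,q_i\in T_{x-e_i}$,
\begin{align}
\Big\|\sum_i(A_i^*p_i+B_i^*q_i)\Big\|^2\ \ge\ &\sum_{i,j}\Big[\ip{A_jp_i}{A_ip_j}+\ip{B_jq_i}{B_iq_j}+2\ip{B_jp_i}{A_iq_j}\Big]\nonumber\\
&+\sum_i\big(\kappa_i\|p_i\|^2+\kappa_i'\|q_i\|^2\big).\label{eq:mixed}
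\end{align}

Put $C_i=A_i-B_i$, and let $M_x\subset T_x$ be the common kernel of the $C_i$. The map $u\mapsto(D^yu)_y$ identifies $(H_x,\|\cdot\|_G)$ isometrically with $M_x$. Under this identification $D_i$ is the restriction of both $A_i$ and $B_i$.

Let $h_i\in M_{x-e_i}$. Computed in the system $M$, the vector $\sum_iD_i^*h_i$ is the orthogonal projection of $\sum_iB_i^*h_i$ on $M_x$. Since $M_x^\perp$ is the range of $\sum_iC_i^*C_i$, there is $g\in T_x$ for which this projection equals
\[
\sum_iB_i^*h_i+\sum_iC_i^*C_ig=\sum_i(A_i^*p_i+B_i^*q_i),\qquad p_i=C_ig,\quad q_i=h_i-p_i .
\]
Substitute these in \eqref{eq:mixed} and use $A_ih_j=B_ih_j=D_ih_j$. The terms that are bilinear in $h$ and $p$ cancel, and the double sum becomes
\[
\sum_{i,j}\ip{D_jh_i}{D_ih_j}+\sum_{i,j}\ip{C_jp_i}{C_ip_j}
=\sum_{i,j}\ip{D_jh_i}{D_ih_j}+\sum_{i,j}\|C_iC_jg\|^2 .
\]
Finally, $\kappa_i\|p_i\|^2+\kappa_i'\|h_i-p_i\|^2\ge\frac{\kappa_i\kappa_i'}{\kappa_i+\kappa_i'}\|h_i\|^2$.
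\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Steps 1--3 we assume that $\Omega$ is finite with more than one point, and we do not use the normalization of $\mu$.

\emph{Step 1: the smoothed norms.} For $t\ge0$, put $s_i(t)=(e^{\kappa_it}-1)/\kappa_i$ and $G_t(n)=s(t)^n/n!$. On the system \eqref{eq:norms}, define
\[
\|u\|_t^2=\sum_nG_t(n)\|D^nu\|^2 ,
\]
so that $\|\cdot\|_0$ is the original norm. For $t>0$, the Poisson weight $G_t$ has backward curvature $(1/s_i(t))_i$. By Lemmas \ref{lem:bochner} and \ref{lem:prekopa}, the system with the norms $\|\cdot\|_t$ has curvature at least $(\kappa_ie^{-\kappa_it})_i$. Also
\[
\frac d{dt}\|u\|_t^2=\sum_ie^{\kappa_it}\|D_iu\|_t^2=:\cE_t(u).
\]
On $H_z$, let $L_t=\sum_ie^{\kappa_it}D_i^*D_i$, with adjoints taken for $\|\cdot\|_t$. Applying \eqref{eq:bochner} with $h_i=e^{\kappa_it}D_iu$ gives
\begin{equation}\label{eq:dE}
\frac d{dt}\cE_t(u)=\sum_{i,j}e^{(\kappa_i+\kappa_j)t}\|D_iD_ju\|_t^2+\sum_i\kappa_ie^{\kappa_it}\|D_iu\|_t^2\ \le\ \|L_tu\|_t^2 .
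\end{equation}

Let $\Pi_{t,\Lambda}$ be the orthogonal projection of $(H_z,\|\cdot\|_t)$ on the complement of $\cP_\Lambda$, and set
\[
N_t=\int_0^\infty\Pi_{t,\Lambda}\,d\Lambda,\qquad\cF_t(u)=\ip u{N_tu}_t=\int_0^\infty\|\Pi_{t,\Lambda}u\|_t^2\,d\Lambda .
\]
These integrals are finite sums. Since $\cP_\Lambda$ increases with $\Lambda$, the operator $\Pi_{t,\Lambda}$ is the spectral projection of $N_t$ for $[\Lambda,\infty)$. Now $\|\Pi_{t,\Lambda}u\|_t^2=\min_{p\in\cP_\Lambda}\|u-p\|_t^2$, and the minimizer is smooth in $t$. By stationarity,
\begin{equation}\label{eq:dPi}
\frac d{dt}\|\Pi_{t,\Lambda}u\|_t^2=\cE_t(\Pi_{t,\Lambda}u).
\end{equation}

\emph{Step 2: the best constant decreases.} Both $\cE_t$ and $\cF_t$ vanish exactly on the constants. So $\theta(t)=\min\cE_t(u)/\cF_t(u)$, taken over nonconstant $u$, is attained, positive and continuous in $t$.

Fix $t$, write $\theta=\theta(t)$, and let $u$ be a minimizer. The form $\cE_t-\theta\cF_t$ is nonnegative and vanishes at $u$, so $L_tu=\theta N_tu$. Keeping $u$ fixed, \eqref{eq:dPi} and the definition of $\theta$ give
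\[
\frac d{dt}\cF_t(u)=\int_0^\infty\cE_t(\Pi_{t,\Lambda}u)\,d\Lambda\ \ge\ \theta\int_0^\infty\cF_t(\Pi_{t,\Lambda}u)\,d\Lambda=\theta\|N_tu\|_t^2 .
\]
With \eqref{eq:dE}, we deduce
\[
\frac d{dt}\cE_t(u)\le\theta^2\|N_tu\|_t^2\le\theta\,\frac d{dt}\cF_t(u).
\]
Thus the derivative of $\cE_t(u)/\cF_t(u)$ at this $t$ is at most $0$, and so is the upper right derivative of $\theta$. Hence $\theta$ is non-increasing.

\emph{Step 3: the limit $t\to\infty$.} Up to scaling and adding a constant, any nonconstant $u$ can be written
\[
u(y)=\sum_{n\in\Omega}c_ne^{-t\,\kappa\cdot n/2}\binom yn,\qquad c_0=0,\quad\sum_nc_n^2=1 .
\]
We have $D^k\binom yn=\binom y{n-k}$ if $n\ge k$, and $0$ otherwise. So for $k\in\Omega$, the function $e^{t\,\kappa\cdot k/2}D^ku$ equals $c_k+o(1)$ on $\Omega_k$, uniformly in $c$. Moreover
\[
e^{-t\,\kappa\cdot k}G_t(k)\to\frac1{\kappa^kk!},\qquad e^{-t\,\kappa\cdot k}\frac d{dt}G_t(k)\to\frac{\kappa\cdot k}{\kappa^kk!}.
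\]
Let $\gamma_k=\sum_{y\in\Omega_k}U(y)W(y+k)/(\kappa^kk!)>0$. Then
\[
\cE_t(u)=\sum_k(\kappa\cdot k)\gamma_kc_k^2+o(1).
\]
The terms of $u$ with $\kappa\cdot n<\Lambda$ form an element of $\cP_\Lambda$. Removing them, we find in the same way that $\|\Pi_{t,\Lambda}u\|_t^2\le\sum_{\kappa\cdot k\ge\Lambda}\gamma_kc_k^2+o(1)$. Integrating over the bounded range of $\Lambda$ where $\Pi_{t,\Lambda}\ne0$,
\[
\cF_t(u)\le\sum_k(\kappa\cdot k)\gamma_kc_k^2+o(1).
\]
The common main term is bounded away from $0$, so $\lim\theta(t)\ge1$. By Step 2,
\begin{equation}\label{eq:allt}
\cF_t\le\cE_t\qquad\mbox{for all }t\ge0 .
\end{equation}
For $t=0$ this is \eqref{eq:main}.

\emph{Step 4: infinite $\Omega$.} Restrict $U$ and $W$ to $\Omega\cap\{x\le z\}$. Condition \eqref{eq:back} is unaffected. In \eqref{eq:forw}, the indices $i$ with $x_i=z_i$ disappear from both sides. The only other change is that some terms $-v_i^2W(x+2e_i)$ are dropped from the left side. So the curvature bound persists, and \eqref{eq:main} holds on each box, with right side at most $\cE(f)$.

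As the box grows, the distance from $f$ to $\cP_\Lambda$ on the box increases to $\dist(f,\cP_\Lambda)$. Indeed, if these distances stay bounded, the optimal polynomials stay bounded in the finite-dimensional space $\cP_\Lambda$, and Fatou's lemma applies along a convergent subsequence. Monotone convergence proves (a).

For (b), let $k\ge1$ and $\Lambda=\lambda_k^*$. By \eqref{eq:basis}, $\dim\cP_\Lambda\le k$. Any $(k+1)$-dimensional subspace of $L^2(\mu)$ therefore contains some $f\ne0$ orthogonal to $\cP_\Lambda\cap L^2(\mu)$. For this $f$, part (a) gives $\cE(f)\ge\Lambda\|f\|^2$, and the min-max principle concludes.
\end{proof}

The study of equality will need an exponential form of \eqref{eq:main}.

\begin{proposition}\label{prop:exp}
Under the assumptions of Theorem \ref{thm:main}, for $f\in L^2(\mu)$ and $T>0$,
\[
\|f\|^2+\int_0^\infty Te^{T\Lambda}\dist(f,\cP_\Lambda)^2\,d\Lambda\ \le\ \sum_nG_T(n)\|D^nf\|^2 ,
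\]
where the norms on the right are given by \eqref{eq:norms}.
\end{proposition}

\begin{proof}
As in Step 4, we may take $\Omega$ finite. For $0\le t\le T$, write $r=T-t$ and
\[
\Phi(t)=\ip f{e^{rN_t}f}_t=\|f\|_t^2+\int_0^\infty re^{r\Lambda}\|\Pi_{t,\Lambda}f\|_t^2\,d\Lambda .
\]
By \eqref{eq:dPi} and \eqref{eq:allt},
\[
\Phi'(t)\ge\cF_t(f)+\int_0^\infty re^{r\Lambda}\cF_t(\Pi_{t,\Lambda}f)\,d\Lambda-\ip f{N_te^{rN_t}f}_t=0 .
\]
The claim is $\Phi(0)\le\Phi(T)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} gives mixing bounds from a typical starting state. Consider the hard-core model with fugacity $\zeta$ on a graph with $d$ vertices, adjacency matrix $A$ and least eigenvalue $-\sigma\le-1$. Here $\Omega$ is the family of independent sets, $U$ is constant on $\Omega$, and $W(x)=\zeta^{|x|}$ on $\Omega$. Then \eqref{eq:back} holds with $\kappa_i^-=1$. Also $Q_W^+(x,v)=\zeta^2W(x)\ip{(I+A)v}v$, where $v$ is restricted to the vertices that can be added to $x$. So we may take $\kappa_i=\delta:=1-\zeta(\sigma-1)$ whenever $\delta>0$, which is the regime of the spectral gap bound in \cite{CCYZ}. By \eqref{eq:trace}, the transition kernel $P_t$ satisfies
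\[
\sum_x\mu(x)\,\chi^2\big(P_t(x,\cdot)\,|\,\mu\big)=\sum_{k\ge1}e^{-2t\lambda_k}\le(1+e^{-2\delta t})^d-1 .
\]
This is at most $\exp(e^{-c})-1$ at time $t=(\log d+c)/(2\delta)$, whatever the degrees of the graph.
\end{remark}

\section{Convolution, and a spectral characterization of Poisson coordinates}\label{sec:poisson}

Johnson \cite[Section 5]{Johnson} conjectured that the reciprocals of $c$-log-concavity constants on $\NN$ add under convolution. Lemma \ref{lem:prekopa} proves this in every dimension. A related closure property, without curvature parameters, is known for dually Lorentzian polynomials \cite{RSW}.

\begin{theorem}
If $V\in SLC(\alpha,d)$ and $G\in SLC(\beta,d)$, then $V*G\in SLC(\alpha+\beta,d)$.
\end{theorem}

\begin{proof}
For $0\le x\le z$, let $H_x=\RR$ with $\|u\|^2=V(x)u^2$, and let $D_i$ be the identity whenever $x_i\ge1$. For this system, \eqref{eq:bochner} is exactly \eqref{eq:back}. The norms of Lemma \ref{lem:prekopa} are $\|u\|_G^2=(V*G)(x)u^2$. So $V*G$ satisfies \eqref{eq:back} with constants $1/(\alpha_i+\beta_i)$ at every $x\le z$, and $z$ is arbitrary.
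\end{proof}

For $X$ with law in $SLC(\alpha,d)$, Theorem \ref{thm:main} applied to linear functions gives $\cova(X)\preceq{\rm diag}(\alpha)$. In \cite{HJS}, equality for one strictly increasing test function identifies the Poisson law on $\NN$. Here one eigenvalue, anywhere in the spectrum, plays that role.

\begin{theorem}\label{thm:rigid}
Let $X$ have law $V\in SLC(\alpha,d)$, and let $\lambda_k^*$ be the eigenvalues of the product Poisson law.
\begin{enumerate}
\item[(a)] If $\lambda_k=\lambda_k^*$ for some $k\ge1$, then some coordinate $X_i$ is Poisson with mean $\alpha_i$ and is independent of the other coordinates.
\item[(b)] We have $\lambda_d=1$ if and only if $V$ is the product Poisson law with mean $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $b_i(x)=V(x-e_i)/V(x)$ and $F(x)=V(x)\,x!\,\alpha^{-x}$. Taking $v=e_i$ in \eqref{eq:back} gives $b_i(x)-b_i(x-e_i)\ge1/\alpha_i$ for $x_i\ge1$. Hence $\alpha_ib_i(x)\ge x_i$, which means that $F$ is non-increasing in each coordinate. In particular $V$ has all its moments. In this proof, norms are those of $L^2(V)$. Pointwise,
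\[
\cL g=\sum_ib_iv_i-\sum_i\alpha_iD_ig,\qquad v_i(x)=\alpha_i\big(g(x)-g(x-e_i)\big).
\]

\emph{Step 1: a polynomial eigenfunction.} Let $m=\lambda_k^*=\lambda_k$. The span of the first $k+1$ eigenfunctions contains some $f\ne0$ orthogonal to the polynomials of degree less than $m$, and $\cE(f)\le m\|f\|^2$. The first $m$ terms of \eqref{eq:intro} already sum to $m\|f\|^2$, so the others vanish. Thus $f$ is a polynomial of degree $m$ and $\cE(f)=m\|f\|^2$, which forces $\cL f=mf$.

\emph{Step 2: differentiating an eigenfunction.} Let $g$ be a polynomial with $\cL g=\lambda g$. Consider the nonnegative quadratic forms
\[
R(x,v)=Q_V^-(x,v)-\sum_iv_i^2V(x-e_i)/\alpha_i .
\]
The function $\sum_ib_iv_i=\lambda g+\sum_i\alpha_iD_ig$ is a polynomial. So all sums in the derivation of \eqref{eq:identity}, with $n=0$ and $h_i=D_ig$, converge absolutely. Since $Q_W^+=0$, we obtain $\cE(g)=\lambda\|g\|^2$ and
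\begin{equation}\label{eq:rem}
\sum_{i,j}\alpha_i\alpha_j\|D_iD_jg\|^2=(\lambda-1)\cE(g)-\sum_xR(x,v(x)).
\end{equation}
If the last sum vanishes, then $v(x)$ is in the kernel of $R(x,\cdot)$ for every $x$. The $j$th row of this relation at $x=y+e_j$, divided by $V(y)$, reads
\[
\sum_i\big(b_i(y+e_j)-b_i(y)\big)v_i(y+e_j)=D_jg(y).
\]
This says that $D_j\cL g=\cL D_jg+D_jg$. Therefore $\cL D_jg=(\lambda-1)D_jg$ for every $j$.

\emph{Step 3: descent to degree one.} Let $a_l=\sum_{i_1,\dots,i_l}\alpha_{i_1}\cdots\alpha_{i_l}\|D_{i_1}\cdots D_{i_l}f\|^2$. Proposition \ref{prop:exp} with $s=e^T-1$ gives
\begin{equation}\label{eq:taylor}
(1+s)^ma_0\le\sum_{l=0}^m\frac{s^l}{l!}a_l\qquad(s\ge0).
\end{equation}
We prove by induction on $j\le m-1$ that $\cL D^nf=(m-j)D^nf$ whenever $|n|=j$. Step 1 is the case $j=0$.

Suppose that it holds up to some $j\le m-2$. Then $a_{l+1}=(m-l)a_l$ for $l\le j$, so the two sides of \eqref{eq:taylor} agree up to order $s^{j+1}$. Letting $s\to0$ gives $a_{j+2}\ge(m-j-1)a_{j+1}$. Now sum \eqref{eq:rem}, with the weights defining $a_j$, over the derivatives $g$ of $f$ of order $j$. All the remainders must vanish, and Step 2 gives the claim for $j+1$.

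Taking $j=m-1$, we find an affine function $g(x)=c+w\cdot x$ with $w\ne0$ and $\cL g=g$.

\emph{Step 4: affine eigenfunctions.} The equation $\cL g=g$ reads $\sum_iw_i\alpha_i(b_i(x)-1)=c+w\cdot x$, and $x=0$ gives $c=-w\cdot\alpha$. Since $\alpha_ib_i(x)=x_iF(x-e_i)/F(x)$, it follows that
\[
\sum_iw_ix_i\big(F(x)-F(x-e_i)\big)=0\qquad(x\in\NN^d).
\]
Expand $F(x)=\sum_nc_n\binom xn$, which is a finite sum at each $x$. The operator above multiplies $\binom xn$ by $w\cdot n$, so $c_n=0$ unless $w\cdot n=0$.

Choose $i$ with $w_i\ne0$ and fix the other coordinates of $x$. These bound the $n_j$, $j\ne i$, that can contribute, and these in turn determine $n_i$. So $F$ is a polynomial in $x_i$. Being positive and non-increasing on $\NN$, it is constant in $x_i$. This proves (a).

If $\lambda_d=1$, the eigenvalue $1$ has multiplicity at least $d$. By \eqref{eq:intro}, all its eigenfunctions are affine. So each $x_i-\EE X_i$ is one of them, and Step 4 shows that $F$ is constant. The converse is the Poisson spectrum recalled in the introduction.
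\end{proof}

The binomial class $SLC_N(\alpha)$ of \cite{HJS} also fits Definition \ref{def:main}. For a positive mass function $V$ on $\{0,\dots,N\}$, take $W(x)=N^{-x}/(N-x)!$ and $U=V/W$. Then $\kappa^+=1/N$, and $V\in SLC_N(\alpha)$ means that we may take $\kappa^-=1/\alpha-1/N$. Theorem \ref{thm:main} gives $\lambda_k\ge k/\alpha$ for $0\le k\le N$. For $\alpha<N$, these are the eigenvalues of the binomial law with mean $\alpha$.

\section{The continuous case via discretization}\label{sec:cts}

As in \cite{HJS}, a random vector $X$ in $\RR^d$ belongs to $SLC(\Sigma,d)$, for a positive definite matrix $\Sigma$, if its density divided by that of $\mathcal N(0,\Sigma)$ is log-concave.

\begin{theorem}\label{thm:cts}
Let $X\in SLC(\Sigma,d)$, and let $f\in C^1(\RR^d)$ have bounded gradient. Then
\begin{equation}\label{eq:cts}
\sum_{m\ge1}\ \inf_{\deg p<m}\EE\big(f(X)-p(X)\big)^2\ \le\ \EE\big[\nabla f(X)^T\,\Sigma\,\nabla f(X)\big].
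\end{equation}
If $X$ is Gaussian with covariance $\Sigma$, equality holds for every such $f$.
\end{theorem}

\begin{proof}
The Gaussian case is the Hermite expansion. For the inequality, a linear change of variables reduces to $\Sigma=I$, and it is enough to bound the sum of the first $M$ terms. Each term depends continuously on the Gram matrix of $f$ and finitely many monomials, as long as the Gram matrix of the monomials is invertible.

If $Z$ is an independent standard Gaussian vector, then $X+\sqrt tZ$ belongs to $SLC((1+t)I,d)$ and has a smooth positive density (see \cite{SW}). As $t\to0$, the Gram matrices and the right side of \eqref{eq:cts} converge. After rescaling, we may therefore assume that the density is $e^{-\varphi}$, with $\varphi$ smooth and $\varphi''\succeq I$.

Fix $R>0$ and an integer $J$. Let $\varepsilon=2R/J$, $\Omega=\{0,\dots,J\}^d$ and $\xi(x)=\varepsilon x-(R,\dots,R)$. Put $u(x)=e^{-\varphi(\xi(x))/2}$ on $\ZZ^d$. By Taylor's formula, uniformly for $x\in\Omega$ and for either choice of sign,
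\[
\frac{u(x\pm e_i)u(x\pm e_j)}{u(x)}-u(x\pm e_i\pm e_j)=u(x)\Big(\frac{\varepsilon^2}2\,\partial_{ij}\varphi(\xi(x))+O(\varepsilon^3)\Big),
\]
and $u(x\pm e_i)=u(x)(1+O(\varepsilon))$. So $u$ satisfies \eqref{eq:back} and \eqref{eq:forw} on $\Omega$ with $\kappa_i^\pm=\varepsilon^2(1-O(\varepsilon))/2$. Setting $u$ to zero outside $\Omega$ preserves both conditions, by the argument in Step 4 of the proof of Theorem \ref{thm:main} and its mirror image.

Apply \eqref{eq:intro} to $U=W=u\mathbf 1_\Omega$ and to $f\circ\xi$, with $\kappa=\varepsilon^2(1-O(\varepsilon))$. Multiply by $\varepsilon^{d-2}$ and let $J\to\infty$. The Riemann sums converge, and
\[
\sum_{m=1}^M\ \inf_{\deg p<m}\int_{[-R,R]^d}(f-p)^2e^{-\varphi}\le\int_{[-R,R]^d}|\nabla f|^2e^{-\varphi}.
\]
Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{remark}
For linear $f$, inequality \eqref{eq:cts} is the covariance bound of \cite{HJS}. Through the min-max principle it also yields Milman's comparison \cite{Milman} for strongly log-concave laws, without optimal transport. It says more than that comparison, since it identifies the approximating subspaces as spaces of polynomials and controls all degrees in a single sum. We have not found \eqref{eq:cts} in the literature. The Gaussian and Poisson extremal properties are thus two cases of Theorem \ref{thm:main}, the first being a scaling limit.
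\end{remark}

\end{document}
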